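# A Short Proof of the Sample Complexity of Stochastic Policy Extragradient for Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic policy extragradient (SPE) learns an equilibrium of a two-player zero-sum Markov game from a single trajectory. The main theorem of Chen, Ma and Zhou (2022) states that SPE reaches duality gap $\epsilon$ after $\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^{5.5}(1-\gamma)^{13.5}}\big)$ samples. We give a short, self-contained proof for the same algorithm and batch schedule. The proof measures sampling errors against the Hellinger distance, so that a single descent inequality absorbs all of them. It also avoids an intermediate bound of the original argument, which we show to be false. With constant batch sizes, the same analysis improves the exponents $5.5$ and $13.5$ to $5$ and $11$.

## 1 Introduction

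Zero-sum Markov games are the basic model of two learners competing in a shared environment. When the environment is known, such a game can be solved by entropy-regularized value iteration, with an extragradient method handling the matrix game at each state (Cen et al., 2021). Chen, Ma and Zhou (2022), cited below as CMZ, replaced the exact payoffs in this scheme by estimates from Markovian samples. Their main result, Theorem 2, bounds the sample complexity of the resulting SPE algorithm.

The original proof has several layers. It estimates the matrix game's value error and duality gap by separate chains of KL inequalities. It follows an auxiliary sequence of value functions alongside the computed one. It also controls the numerator and denominator of each estimator separately, using spectral concentration bounds for Markov chains.

Moreover, one step is invalid. Step (iv) of CMZ (52) uses $4\|Q\|_\infty^2/\tau\le2/\eta$. This fails for a small regularization parameter $\tau$, because the learning rate $\eta$ stays bounded away from zero. Restoring the missing factor of order $1/\tau$ leaves a final bound that does not vanish with $\epsilon$. This raises the following question.

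- **Q:** *Does the sample complexity theorem for SPE have a short and complete proof?*

We show that it does.

### 1.1 Our Contributions

- We prove CMZ's Theorem 2 with its stated schedule, its dependence on every parameter and its whole range of $\epsilon$. The argument uses only textbook facts and no lemma of CMZ. The theorem leaves the algorithm's two smoothing constants unspecified, and we choose them differently from the original proof.
- We reduce the analysis of the inner loop to one descent inequality and one exact expansion of the payoff. The auxiliary value sequence and the spectral concentration bounds are not needed.
- We correct the finite-time rate in CMZ's Theorem 1. Appendix F, which is not part of the proof, gives a $2\times2$ counterexample to the original rate.

### 1.2 Other related work

**Last-iterate guarantees from samples.** We know of no proof of the SPE theorem other than the original one. Later work studies different algorithms. Cai et al. (2023) give an uncoupled entropy-regularized method. Zhang (2026) obtains sample complexity $\widetilde{\mathcal O}(\epsilon^{-4})$ with a log-barrier method on several time scales. For matrix games, Fiegel et al. (2025) obtain the same exponent in mean square with regularized EXP3. These results do not cover SPE, and our exponent $5$ is an improvement for SPE only.

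**Origins of the tools.** The KL identity and the payoff expansion in Appendix A come from Cen et al. (2021) and CMZ, in the tradition of mirror-prox (Nemirovski, 2004). Weighting estimation errors by the current policy is standard for bandits (Auer et al., 2002; Cai et al., 2023). Hellinger change-of-measure bounds are common in interactive learning (Foster et al., 2021). Sampling a chain at successive visits to a state is classical (Billingsley, 1961). So is certifying a policy by a Bellman residual (Williams and Baird, 1993), which Zhang (2026) also does for games. Our addition is the error condition (13), together with a smoothing rule under which SPE satisfies it at every step.

## 2 Background of Markov Game and Entropy Regularization

### 2.1 Two-player zero-sum Markov game

The game has a finite state set $\mathcal S$, finite action sets $\mathcal A^{(1)},\mathcal A^{(2)}$, a transition kernel $\mathcal P$, rewards $R(s,a^{(1)},a^{(2)})\in[0,1]$ and a discount factor $\gamma$. Player 1 maximizes, player 2 minimizes, and policies are stationary. Put
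$$A:=A_{\max}=\max_m|\mathcal A^{(m)}|\ge2,\qquad H:=\frac1{1-\gamma}.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms.

CMZ compute orders for $\gamma\approx1$, and we take $\gamma\ge1/2$. This loses nothing, since our proofs need only an upper bound on the true discount. For a smaller discount, use $1/2$ in all constants and hyperparameters.

### 2.2 Entropy-regularized Markov game

Let $\mathrm{Ent}$ denote Shannon entropy. For $\tau\ge0$, the value and duality gap of a policy pair $\pi=(\pi^{(1)},\pi^{(2)})$ are
$$V^{(\tau)}_{\pi}(s)=\mathbb E\Big[\sum_{i\ge0}\gamma^i\big(R_i+\tau\,\mathrm{Ent}(\pi^{(1)}(s_i))-\tau\,\mathrm{Ent}(\pi^{(2)}(s_i))\big)\,\Big|\,s_0=s\Big],$$
$$D^{(\tau)}(\pi)=\max_{s,\tilde\pi}\Big[V^{(\tau)}_{\tilde\pi^{(1)},\pi^{(2)}}(s)-V^{(\tau)}_{\pi^{(1)},\tilde\pi^{(2)}}(s)\Big].\tag{1}$$
Entropies lie in $[0,\ln A]$, so
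$$D^{(0)}(\pi)\le D^{(\tau)}(\pi)+2H\tau\ln A.\tag{2}$$

For a matrix $Q$ and $\tau>0$, let $f_\tau(Q;x,y)=x^\top Qy+\tau\,\mathrm{Ent}(x)-\tau\,\mathrm{Ent}(y)$. Its saddle point $u=(u^{(1)},u^{(2)})$ over pairs of distributions satisfies
$$u^{(1)}\propto\exp(Qu^{(2)}/\tau),\qquad u^{(2)}\propto\exp(-Q^\top u^{(1)}/\tau).\tag{3}$$
For a pair $w$, write $\mathrm{gap}(Q;w)=\max_xf_\tau(Q;x,w^{(2)})-\min_yf_\tau(Q;w^{(1)},y)$.

Given $V\in\mathbb R^{\mathcal S}$, let $Q_V(s)$ be the matrix with entries $R(s,a^{(1)},a^{(2)})+\gamma\,\mathbb E[V(s')\mid s,a^{(1)},a^{(2)}]$. The Bellman operator
$$\mathcal TV(s)=\max_x\min_yf_\tau(Q_V(s);x,y)$$
is a $\gamma$-contraction in $\|\cdot\|_\infty$, since $Q_V(s)$ and $Q_{V'}(s)$ differ entrywise by at most $\gamma\|V-V'\|_\infty$.

## 3 Stochastic Policy Extragradient Algorithm

We recall CMZ's Algorithm 1. It has a learning rate $\eta$, and we abbreviate
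$$\beta:=\eta\tau,\qquad\rho:=1-\beta.$$

A *batch* of size $N$ consists of $N$ consecutive transitions under a fixed policy pair. In outer iteration $k$, transition $i$ gives the target $Y_i=R_i+\gamma\widehat V_k(s_{i+1})$. Let $n(s)$ count the batch's visits to $s$. An average over no visits is set to zero.

To estimate payoffs at $\pi$ with smoothing constant $\lambda$, the players draw a batch under $\pi'^{(m)}=(1-\lambda)\pi^{(m)}+\lambda/|\mathcal A^{(m)}|$ and compute
$$\widehat Q^{(m)}(s,a)=\frac1{n(s)}\sum_{i:s_i=s}\frac{Y_i\mathbb 1\{a_i^{(m)}=a\}}{\pi'^{(m)}(a|s)},\qquad\widehat F[\pi,N,\lambda]:=\big(\widehat Q^{(1)},-\widehat Q^{(2)}\big).\tag{4}$$

**Algorithm 1 (SPE).** Start from $\widehat V_0$. For $k=0,\dots,K-1$:

1. Let $\pi_{k,0}$ be the uniform policy pair.
2. For $t=0,\dots,T_k-1$, update as follows, normalizing for each state and player:
$$\overline\pi_{k,t+1}\propto\pi_{k,t}^{\,\rho}\exp\big(\eta\widehat F[\pi_{k,t},N_{k,t},\epsilon']\big),\qquad\pi_{k,t+1}\propto\pi_{k,t}^{\,\rho}\exp\big(\eta\widehat F[\overline\pi_{k,t+1},\overline N_{k,t+1},\overline\epsilon']\big).$$
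3. Set $\pi_k=\overline\pi_{k,T_k}$, draw a batch of size $N_{k+1}$ under $\pi_k$, and put
$$\widehat V_{k+1}(s)=\frac1{n(s)}\sum_{i:s_i=s}Y_i+\tau\,\mathrm{Ent}(\pi_k^{(1)}(s))-\tau\,\mathrm{Ent}(\pi_k^{(2)}(s)).\tag{5}$$

The output is $\pi_{K-1}$.

Let $V_{\max}=H(1+\tau\ln A)$ and $Q_{\max}=1+\gamma V_{\max}$. As in CMZ, we always take
$$\tau\in(0,1],\qquad\eta=\frac1{2(\tau+Q_{\max})},\qquad\|\widehat V_0\|_\infty\le V_{\max}.$$
Since $Q_{\max}+\tau\ln A=V_{\max}$, induction on (5) gives
$$\|\widehat V_k\|_\infty,\ \|\mathcal T\widehat V_k\|_\infty\le V_{\max}\le1/\eta,\qquad|Y_i|\le Q_{\max}.\tag{6}$$
The entries of $Q_{\widehat V_k}(s)$ are also bounded by $Q_{\max}$ in absolute value.

## 4 Finite-Time Convergence Analysis of SPE

The assumptions are those of CMZ.

**Assumption 1.** *The expected time to reach any state from any state is bounded uniformly over policy pairs. In particular, each induced chain is irreducible, and all stationary probabilities are at least some $\mu_{\min}>0$.*

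**Assumption 2.** *For every policy pair and initial state, the state distribution after $t_{\rm mix}\ge1$ steps is within total variation distance $1/4$ of the stationary distribution.*

Fix $\delta\in(0,1)$ and let $N_{\rm sum}$ be the total number of samples. Take any $L\ge\ln(6|\mathcal S|AN_{\rm sum}/\delta)$, and set
$$\ell:=t_{\rm mix}\lceil\log_2(2/\mu_{\min})\rceil,\qquad M:=32\,\ell L/\mu_{\min}.\tag{7}$$
We require
$$N_{k+1}\ge M,\qquad v_{k,t}:=\frac{AM}{N_{k,t}}\le1,\qquad\overline v_{k,t}:=\frac{AM}{\overline N_{k,t+1}}\le1.\tag{8}$$
At step $(k,t)$ we use the smoothing constants
$$\epsilon'=\min\{\tfrac12,\ 576\,v_{k,t}\},\qquad\overline\epsilon'=\min\{\tfrac12,\ 16\,\overline v_{k,t}/\beta^2\}.\tag{9}$$
The error of the $k$-th inner loop is measured by
$$\Phi_k:=\rho^{T_k}\ln A+\sum_{t=0}^{T_k-1}\rho^{T_k-t}\Big(v_{k,t}+\frac{\overline v_{k,t}}\beta+\frac{\overline v_{k,t}^{\,2}}{\beta^5}\Big).\tag{10}$$

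**Theorem 1** (Finite-time convergence rate). *Under Assumptions 1 and 2 and conditions (8) and (9), with probability at least $1-\delta$,*
$$D^{(\tau)}(\pi_{K-1})\lesssim\frac H\eta\bigg[\gamma^K+\frac{\Phi_{K-1}}\beta+\sum_{k=0}^{K-1}\gamma^{K-k}\Big(\Phi_k+\sqrt{M/N_{k+1}}\Big)\bigg].\tag{11}$$

**Technical Novelty.** The estimator (4) is least accurate on rarely played actions. CMZ bound its error in $\|\cdot\|_\infty$, which gives the rate $N^{-1/3}$. However, the error $\xi$ at a distribution $p$ enters the analysis only through products $\langle\xi,q-p\rangle$. Writing $d=\sqrt q-\sqrt p$, we have
$$q-p=2\sqrt p\,d+d^2.$$
In the first term, the factor $\sqrt p$ cancels the large error on rare actions and restores the rate $N^{-1/2}$. The second term contributes at most $\|\xi\|_\infty\mathrm{KL}(p\|q)$, which the algorithm's own descent absorbs when $\|\xi\|_\infty$ is moderately small. The rule (9) is chosen for this purpose.

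Substituting CMZ's schedule into (11) gives their main theorem.

**Theorem 2** (Sample complexity). *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le H\ln A$. Run SPE with the smoothing (9) and the following parameters, where $c\in(0,1]$ is a small absolute constant and counts are rounded up:*
$$\begin{gathered}\tau=\frac{c\,\epsilon}{H\ln A},\qquad K=\frac{\ln(\tau^{-5}H^2\ln H)}{\ln\gamma^{-1}},\qquad T_k=1+\frac{k\ln\gamma^{-1}}{\ln\rho^{-1}},\\ N_{k+1}=\frac{MH^6}{\tau^2}\gamma^{-k/2},\qquad N_{k,t}=AMH^3\rho^{-3(t+1)/5},\qquad\overline N_{k,t}=\beta^{-3/2}N_{k,t}.\end{gathered}\tag{12}$$
*Then $D^{(0)}(\pi_{K-1})\le\epsilon$ with probability at least $1-\delta$. The parameter $L$ can be taken logarithmic, and then*
$$N_{\rm sum}=\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\,\epsilon^{5.5}(1-\gamma)^{13.5}}\Big).$$

**Remark on the Original Statement.** Formula (12) is CMZ's schedule with its hidden factors made explicit. Indeed, $\eta=\mathcal O(1-\gamma)$, the choices of $\tau$ and $T_k$ are theirs, and
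$$N_{k+1}=\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}\gamma^{-k/2}}{\epsilon^2\mu_{\min}(1-\gamma)^8}\Big),\qquad N_{k,t},\ \ \overline N_{k,t}\,\epsilon^{3/2}(1-\gamma)^3=\widetilde{\mathcal O}\Big(\frac{t_{\rm mix}A\rho^{-3(t+1)/5}}{\mu_{\min}(1-\gamma)^3}\Big).$$
Throughout the nontrivial range $\epsilon\le H$, our $K$ has the same order as their value in CMZ (112). Neither their algorithm nor their theorem fixes $\epsilon'$ and $\overline\epsilon'$. Their Lemma 4 takes both proportional to the inverse cube root of the batch size. We use (9) and make no claim about that choice.

A constant schedule gives a better bound.

**Corollary 1.** *In Theorem 2, take instead $K=\lceil H\ln\beta^{-1}\rceil$, $T_k=\lceil2\beta^{-1}\ln\beta^{-1}\rceil$ and all batch sizes equal to $\lceil AM\beta^{-4}\rceil$. The same accuracy guarantee holds with $N_{\rm sum}=\widetilde{\mathcal O}\big(\frac{t_{\rm mix}A_{\max}}{\mu_{\min}\epsilon^5(1-\gamma)^{11}}\big)$.*

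## 5 Conclusion

The sample complexity theorem for SPE follows from Bernstein's inequality, one descent inequality and the contraction of the Bellman operator. Measuring errors against the Hellinger distance connects the first two. It also provides the accuracy needed to pay for the factor $1/\tau$ missing from the original proof.

# Appendix

## A Analysis of the inner loop for the entropy-regularized matrix game

Regard a pair of distributions as one concatenated vector. For pairs, $\mathrm{KL}$ is the sum of the two players' divergences, and $\|p\|^2:=\|p^{(1)}\|_1^2+\|p^{(2)}\|_1^2$. The Hellinger distance is $h(p,q):=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities
$$\|p-q\|^2\le2\,\mathrm{KL}(p\|q)\quad\text{(Pinsker)},\qquad h^2(p,q)\le\mathrm{KL}(p\|q).$$

Call a vector $\xi$ **$(\kappa,r)$-small at $p$** if
$$|\langle\xi,q-p\rangle|\le\kappa\,h^2(p,q)+r\qquad\text{for every pair of distributions }q.\tag{13}$$

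Fix a matrix $Q$ with entries in $[-Q_{\max},Q_{\max}]$ and let $u$ be its saddle point. Define the skew-symmetric map $Gp:=\eta(Qp^{(2)},-Q^\top p^{(1)})$. Write $\equiv$ for equality up to an additive constant in each player's block. Such constants vanish when paired with a difference of distributions.

In this notation, (3) reads $\beta\ln u\equiv Gu$. The inner loop at one state starts from the uniform pair $z_0$ and has the form
$$\ln w_{t+1}\equiv\rho\ln z_t+Gz_t+e_t,\qquad\ln z_{t+1}\equiv\rho\ln z_t+Gw_{t+1}+\overline e_t,\tag{14}$$
where $e_t$ and $\overline e_t$ are the estimation errors, scaled by $\eta$.

**Lemma 1.** *Let $T\ge1$. Suppose that, for each $t<T$, the error $e_t$ is $(\frac1{12},r_t)$-small at $z_t$ and $\overline e_t$ is $(\frac\beta2,r_t)$-small at $w_{t+1}$. Put $\Phi=\rho^T\ln A+\sum_{t<T}\rho^{T-t}r_t$. Then*
$$|f_\tau(Q;w_T)-f_\tau(Q;u)|\lesssim\frac\Phi\eta,\qquad\mathrm{gap}(Q;w_T)\lesssim\frac\Phi{\eta\beta}.$$

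*Proof.* Write $z,w,z^+,e,\overline e$ for $z_t,w_{t+1},z_{t+1},e_t,\overline e_t$. By (14),
$$\ln z^+-\rho\ln z-\beta\ln u\equiv G(w-u)+\overline e,\qquad\ln z^+-\ln w\equiv G(w-z)+\overline e-e.$$
Pair the first relation with $w-u$, pair the second with $z^+-w$, and add. Since $\rho+\beta=1$ and $\langle G(w-u),w-u\rangle=0$, we obtain
$$\begin{aligned}&\mathrm{KL}(u\|z^+)+\beta\,\mathrm{KL}(w\|u)+\rho\,\mathrm{KL}(w\|z)+\mathrm{KL}(z^+\|w)\\&\qquad=\rho\,\mathrm{KL}(u\|z)+\langle G(w-z),z^+-w\rangle+\langle\overline e,z^+-u\rangle+\langle e,w-z^+\rangle.\end{aligned}$$
Bound the first inner product by Pinsker's inequality and $\eta Q_{\max}=\frac12-\beta$. Bound each of the others by two applications of (13):
$$\begin{aligned}\langle G(w-z),z^+-w\rangle&\le(\tfrac12-\beta)\big[\mathrm{KL}(w\|z)+\mathrm{KL}(z^+\|w)\big],\\\langle\overline e,z^+-u\rangle&\le\tfrac\beta2\big[h^2(z^+,w)+h^2(w,u)\big]+2r_t,\\\langle e,w-z^+\rangle&\le\tfrac1{12}\big[h^2(w,z)+h^2(z^+,z)\big]+2r_t\le\tfrac14h^2(w,z)+\tfrac16h^2(z^+,w)+2r_t.\end{aligned}$$
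The last step uses the triangle inequality for $h$. As $h^2\le\mathrm{KL}$, these bounds give the descent inequality
$$\mathrm{KL}(u\|z^+)+\tfrac\beta2\mathrm{KL}(w\|u)+\tfrac14\mathrm{KL}(w\|z)\le\rho\,\mathrm{KL}(u\|z)+4r_t.\tag{15}$$

Iterate (15), starting from $\mathrm{KL}(u\|z_0)\le2\ln A$. Since $\rho\ge\frac12$, its right side at $t=T-1$ is at most $8\Phi$. Hence, for $w=w_T$ and $z=z_{T-1}$,
$$\beta\,\mathrm{KL}(w\|u)\lesssim\Phi,\qquad\|w-u\|^2\le4\,\mathrm{KL}(w\|z)+4\,\mathrm{KL}(u\|z)\lesssim\Phi.\tag{16}$$

Next, expand $x^\top Qy$ around $u$ and substitute (3) into the linear terms. This gives
$$f_\tau(Q;x,y)-f_\tau(Q;u)=(x-u^{(1)})^\top Q(y-u^{(2)})-\tau\,\mathrm{KL}(x\|u^{(1)})+\tau\,\mathrm{KL}(y\|u^{(2)}).\tag{17}$$
At $(x,y)=w$, the absolute value of (17) is at most $Q_{\max}\|w-u\|^2+\tau\,\mathrm{KL}(w\|u)$.

For $y=w^{(2)}$ and any $x$, Pinsker's inequality bounds the first two terms of (17) by
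$$\max_{\alpha\ge0}\Big[\alpha Q_{\max}\|w^{(2)}-u^{(2)}\|_1-\frac{\tau\alpha^2}2\Big]=\frac{Q_{\max}^2}{2\tau}\|w^{(2)}-u^{(2)}\|_1^2.$$
Adding the symmetric bound for player 2 yields
$$\mathrm{gap}(Q;w)\le\frac{Q_{\max}^2}{2\tau}\|w-u\|^2+\tau\,\mathrm{KL}(w\|u).$$
Both claims now follow from (16), $Q_{\max}\le1/\eta$ and $\tau=\beta/\eta$. □

## B Estimation error bounds

We use three textbook facts.

- **Mixing.** Under Assumption 2, the total variation distance to stationarity after $jt_{\rm mix}$ steps is at most $2^{-j}$ (Levin and Peres, 2017, Section 4.5).
- **Chernoff.** A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.
- **Bernstein.** Suppose $|X|\le b_1$ and $\mathbb EX^2\le b_2$. With probability at least $1-2e^{-L}$, the average of $n$ independent copies of $X$ is within $\sqrt{2b_2L/n}+b_1L/n$ of $\mathbb EX$ (Boucheron et al., 2013, Theorem 2.10).

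For a transition from $s$, let $E$ be either an event $\{a^{(m)}=a\}$ or the sure event. Let $p_E$ be its probability under the batch's policies. Expectations below are conditional on the history before the batch.

**Lemma 2.** *With probability at least $1-\delta$, for every batch, of size $N\ge M$, and all $s,E$ with $p_E\ge M/(2N)$,*
$$\eta\,\bigg|\frac1{n(s)}\sum_{i:s_i=s}\frac{Y_i\mathbb 1\{E\text{ occurs at }i\}}{p_E}-\mathbb E[Y\mid s,E]\bigg|\le\sqrt{\frac M{Np_E}}.$$

*Proof.* Condition on the history before the batch, which fixes its policies and $\widehat V_k$. From any state, the chain is at $s$ after $\ell$ steps with probability at least $\mu_{\min}/2$. Inspecting every $\ell$-th step shows that $n(s)$ stochastically dominates a binomial variable with mean
$$\Big\lfloor\frac{N-1}\ell\Big\rfloor\frac{\mu_{\min}}2\ge\frac{N\mu_{\min}}{4\ell}=\frac{8LN}M.$$
Thus $n(s)\ge4LN/M$, except with probability $e^{-L}$.

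Imagine the batch continued forever. By the strong Markov property, the transitions made at successive visits to $s$ are i.i.d. The variable $X=Y\mathbb 1_E/p_E$ has mean $\mathbb E[Y\mid s,E]$. By (6), it satisfies $|X|\le Q_{\max}/p_E$ and $\mathbb EX^2\le Q_{\max}^2/p_E$.

Apply Bernstein's inequality to the first $n$ visits, for every $n\le N$ and every $E$. If all these bounds hold, the error at $n=n(s)$ is at most $Q_{\max}(\sqrt{2\chi}+\chi)$, where
$$\chi=\frac L{n(s)p_E}\le\frac M{4Np_E}\le\frac12.$$
Since $\eta Q_{\max}\le\frac12$, the scaled error is at most $2\sqrt\chi\le\sqrt{M/(Np_E)}$.

The failure probability for the batch is at most $|\mathcal S|\big(1+2N(2A+1)\big)e^{-L}\le6|\mathcal S|ANe^{-L}$. These probabilities sum to at most $\delta$. □

**Lemma 3.** *Let $\kappa\in(0,1]$. Consider a batch at $\pi$ with $v=AM/N\le1$ and smoothing $\lambda=\min\{\frac12,4v/\kappa^2\}$. Define $G$ from $Q_{\widehat V_k}(s)$. On the event of Lemma 2, the error $\eta\widehat F[\pi,N,\lambda](s)-G\pi(s)$ is $(\kappa,r)$-small at $\pi(s)$, with*
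$$r\lesssim v/\kappa+v^2/\kappa^5.$$

*Proof.* It suffices to treat each player and add the two bounds. Let $\xi$ be one player's error, $p$ that player's distribution at $s$, and $p'$ its smoothed version. Then $p'\ge p/2$ and $p'\ge\lambda/A\ge M/(2N)$.

Smoothing moves the opponent's distribution by at most $2\lambda$ in $\ell_1$. It therefore contributes at most $2\lambda\eta Q_{\max}\le\lambda$ to each entry of $\xi$. Lemma 2 gives
$$|\xi(a)|\le\sqrt{\frac v{Ap'(a)}}+\lambda.$$
Consequently,
$$\|\sqrt p\,\xi\|_2\le\sqrt{2v}+\lambda,\qquad\|\xi\|_\infty\le\sqrt{v/\lambda}+\lambda\le\frac\kappa2+4\lambda.$$
For the last step, note that $\sqrt{v/\lambda}=\kappa/2$ if $\lambda<\frac12$, while $\sqrt{v/\lambda}\le\sqrt2\le3\lambda$ if $\lambda=\frac12$.

Given a distribution $q$, put $d=\sqrt q-\sqrt p$ and $h=\|d\|_2\le\sqrt2$. From $q-p=2\sqrt p\,d+d^2$ we get
$$|\langle\xi,q-p\rangle|\le2\|\sqrt p\,\xi\|_2\,h+\|\xi\|_\infty h^2\le\frac\kappa2h^2+8(\sqrt v+\lambda)h\le\kappa h^2+\frac{32(\sqrt v+\lambda)^2}\kappa.$$
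The claim follows from $\lambda\le4v/\kappa^2$. □

## C A property of the duality gap

**Lemma 4.** *For every policy pair $\pi$ and every $V\in\mathbb R^{\mathcal S}$,*
$$D^{(\tau)}(\pi)\le2H\Big(\max_s\mathrm{gap}(Q_V(s);\pi(s))+\|\mathcal TV-V\|_\infty\Big).$$

*Proof.* Let $g$ be the quantity in parentheses, and fix $\tilde\pi$. Since $\min_yf_\tau(Q_V(s);\pi^{(1)}(s),y)\le\mathcal TV(s)$, we have
$$f_\tau\big(Q_V(s);\tilde\pi^{(1)}(s),\pi^{(2)}(s)\big)\le V(s)+g\qquad\text{for all }s.$$
The left side is the evaluation operator of $(\tilde\pi^{(1)},\pi^{(2)})$ applied to $V$. This operator is monotone and multiplies constant shifts by $\gamma$. Iterating it gives $V^{(\tau)}_{\tilde\pi^{(1)},\pi^{(2)}}\le V+Hg$. Symmetrically, $V^{(\tau)}_{\pi^{(1)},\tilde\pi^{(2)}}\ge V-Hg$. Subtract the two bounds. □

## D Proof of Theorem 1

Work on the event of Lemma 2. The constants (9) are those of Lemma 3 with $\kappa=\frac1{12}$ and $\kappa=\frac\beta2$. Hence Lemma 1 applies to every matrix $Q_{\widehat V_k}(s)$, with $\Phi\lesssim\Phi_k$.

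By Lemma 2 for the sure event, $\widehat V_{k+1}(s)$ is within $\eta^{-1}\sqrt{M/N_{k+1}}$ of $f_\tau(Q_{\widehat V_k}(s);\pi_k(s))$. The first bound of Lemma 1 then gives
$$\zeta_k:=\|\widehat V_{k+1}-\mathcal T\widehat V_k\|_\infty\lesssim\frac1\eta\Big(\Phi_k+\sqrt{M/N_{k+1}}\Big).$$
Let $\Delta_k=\|\mathcal T\widehat V_k-\widehat V_k\|_\infty$. By (6), $\Delta_0\le2/\eta$. By contraction,
$$\Delta_{k+1}\le\|\mathcal T\widehat V_{k+1}-\mathcal T\widehat V_k\|_\infty+\zeta_k\le\gamma(\Delta_k+\zeta_k)+\zeta_k.$$
Since $\gamma\ge\frac12$, this yields $\Delta_{K-1}\lesssim\gamma^K/\eta+\sum_{k<K}\gamma^{K-k}\zeta_k$.

Apply Lemma 4 with $V=\widehat V_{K-1}$ and $\pi=\pi_{K-1}$. The second bound of Lemma 1 controls the matrix gaps by a constant times $\Phi_{K-1}/(\eta\beta)$. This proves (11). □

## E Proof of Theorem 2

The schedule (12) satisfies (8). Since $\gamma,\rho\ge\frac12$, it also gives
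$$\gamma^K\asymp\frac{\tau^5}{H^2\ln H},\qquad\rho^{T_k}\asymp\gamma^k,\qquad K\lesssim H\ln\frac H\tau\lesssim\frac{H\ln H}\tau.$$
No constant hidden by $\lesssim$ or $\asymp$ depends on $c$.

**Accuracy.** Every policy pair has $D^{(0)}\le H$, so we may assume $\epsilon\le H$. Then $\tau\ln A\le1$, $\eta\asymp1/H$ and $\beta\asymp\tau/H$.

We have $v_{k,t}\le H^{-3}\rho^{3t/5}$ and $\overline v_{k,t}\le\beta^{3/2}v_{k,t}$. The expression in parentheses in (10) is therefore at most $2H^{-3}\rho^{3t/5}+\beta^{-2}H^{-6}\rho^{6t/5}$. Geometric summation gives
$$\sum_{t<T}\rho^{T-t}\rho^{3t/5}\lesssim\frac{\rho^{3T/5}}\beta,\qquad\sum_{t<T}\rho^{T-t}\rho^{6t/5}\lesssim\frac{\rho^T}\beta.$$
Using $\gamma^{K-k}\gamma^{3k/5}\le\gamma^{3K/5}$, we obtain for every $k<K$
$$\gamma^{K-k}\Phi_k\lesssim\gamma^K\ln A+\frac{\gamma^{3K/5}}{\beta H^3}+\frac{\gamma^K}{\beta^3H^6}\lesssim\frac{\tau^2}{H^2\ln H}.$$
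Also, $\sqrt{M/N_{k+1}}\le\tau/H^3$. Thus the bracket in (11) is at most a constant times
$$\gamma^K+\Big(\frac1\beta+K\Big)\frac{\tau^2}{H^2\ln H}+\frac\tau{H^2}\lesssim\frac\tau H.$$
Hence $D^{(\tau)}(\pi_{K-1})\lesssim H\tau$. By (2), $D^{(0)}(\pi_{K-1})\lesssim H\tau\ln A=c\,\epsilon$, so the gap is at most $\epsilon$ when $c$ is small enough.

**Sample count.** On the whole range of $\epsilon$ we have $1/\beta=\widetilde{\mathcal O}(H/\tau)$. Summing (12) over $t$ and then over $k$ gives
$$N_{\rm sum}\lesssim\frac{AMH^4}{\beta^{5/2}}\gamma^{-3K/5}+\frac{MH^7}{\tau^2}\gamma^{-K/2}=\widetilde{\mathcal O}\Big(\frac{AMH^{7.7}}{\tau^{5.5}}+\frac{MH^8}{\tau^{4.5}}\Big).$$
Since $\tau\le1$, this is $\widetilde{\mathcal O}(AMH^8\tau^{-5.5})=\widetilde{\mathcal O}(AMH^{13.5}\epsilon^{-5.5})$.

Finally, this bound has the form $N_{\rm sum}\le PL$, where $P\ge1$ is independent of $L$ and polynomially bounded in $A,H,t_{\rm mix},1/\mu_{\min},1/\epsilon$. The choice $L=2\ln(6|\mathcal S|AP/\delta)$ is admissible because $\ln L\le L/2$. It gives $M=\widetilde{\mathcal O}(t_{\rm mix}/\mu_{\min})$, which completes the proof. □

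**Proof of Corollary 1.** Now $\gamma^K\le\beta$, $\rho^{T_k}\le\beta^2$ and $v_{k,t},\overline v_{k,t},M/N_{k+1}\le\beta^4$. Hence $\Phi_k\lesssim\beta^2\ln A$. Since $H\beta\le1$, (11) gives $D^{(\tau)}(\pi_{K-1})\lesssim H\tau\ln A$, and (2) gives the accuracy. The sample count is $\widetilde{\mathcal O}(AMH\beta^{-5})=\widetilde{\mathcal O}(AMH^{11}\epsilon^{-5})$, with $L$ chosen as above. □

## F Comparison with the original finite-time rate

This appendix explains why Theorem 1 differs from CMZ's Theorem 1. Nothing above depends on it. The example uses the slow forgetting of multiplicative updates, which Cai et al. (2024) identified for unregularized games.

**Proposition 1.** *For any fixed $\gamma$, the bound CMZ (20) fails on some one-state $2\times2$ game, whatever its hidden constant.*

*Proof.* Take one state and $T_k=T$. Let all batch sizes tend to infinity, so that CMZ's smoothing constants tend to zero. Each matrix $Q_{\widehat V_k}$ differs from $R$ by a constant. By the law of large numbers, the output therefore converges in probability to the error-free iterate $w_T$ of (14) for $Q=R$. Letting $K\to\infty$ afterwards, CMZ (20) would imply
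$$D^{(\tau)}(w_T)\le C\rho^T,\tag{18}$$
with $C$ depending only on $\gamma$.

Let $\sigma(x)=1/(1+e^{-x})$. Fix $\omega>39$, take $\tau\le\frac14$, and set
$$T=\lceil\omega/\beta\rceil,\qquad\theta=\sigma(1)-\frac{\beta T\rho^T}{12},\qquad R(a,b)=\frac12+\frac{a(b-\theta)}4-\tau b\quad(a,b\in\{0,1\}).$$
These rewards lie in $[0,1]$. Let $(x_t,y_t)$ and $(\overline x_t,\overline y_t)$ be the probabilities of action $1$ under $z_t$ and $w_t$. By (14),
$$\sigma^{-1}(x_t)=\frac\eta4\sum_{j=1}^t\rho^{t-j}(\overline y_j-\theta),\qquad\sigma^{-1}(y_t)=1-\rho^t-\frac\eta4\sum_{j=1}^t\rho^{t-j}\overline x_j.$$
The same formulas hold for $\overline x_t$ and $\overline y_t$, with $y_{t-1}$ and $x_{t-1}$ in the respective last summands.

Since $\sigma'\ge\frac16$ on $[0,1]$, the second formula gives $\overline y_j,y_{j-1}\le\sigma(1)-\rho^j/6$. For $1\le t\le T$, we also have
$$\frac1t\sum_{j=1}^t\rho^{-j}\le\frac1T\sum_{j=1}^T\rho^{-j}\le\frac1{\beta T\rho^T}.$$
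The sum in the first formula is therefore at most $t\rho^t(\frac1{12}-\frac16)$, so
$$x_t,\overline x_t\le\exp(-\eta t\rho^t/48)\qquad(t\le T).$$

Now let $\tau\to0$. Then $\eta\to\eta_0=(1-\gamma)/2$, $\beta T\to\omega$ and $\rho^T\to e^{-\omega}$. In particular, $x_{T-1}$ and $\overline x_T$ tend to zero. Since $\rho^t\ge\rho^T$, the last display also gives a summable geometric bound that is uniform for small $\tau$. By dominated convergence,
$$\limsup\big(1-\sigma^{-1}(\overline y_T)\big)\le e^{-\omega}\Big(1+\frac{\eta_0}4\sum_{j\ge1}e^{-\eta_0j/48}\Big)\le13e^{-\omega}.$$
As $\sigma'\le\frac14$, it follows that $\liminf(\overline y_T-\theta)\ge(\omega-39)e^{-\omega}/12$.

By switching to action $1$, player 1 gains $(1-\overline x_T)(\overline y_T-\theta)/4$ in every round. With (2), this gives
$$\liminf D^{(\tau)}(w_T)\ge\frac{\omega-39}{48}\,e^{-\omega},$$
which contradicts (18) when $\omega>39+48C$. □
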